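# Optimally Densified Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much mass concentration is forced by the connectivity of random samples. Hofer et al. (2020) showed that, if $b$ i.i.d. points are $\beta$-connected with probability at least $c$, then the mass of a reference set gives a lower bound on the mass of its $l\beta$-extension. We determine the best possible inequality of this kind, for all parameters, and evaluate it explicitly up to a shift of $l$ by two. Until it saturates, the guaranteed gain in mass has order $l\log l/b$, compared with $l/b$ before. We also prove a version that needs no mass in the reference set. It yields the exact worst-case exponent of the mass left uncovered by a training sample, with no dependence on dimension.

## 1. Introduction

A classifier that fits its training data with a margin generalizes well if most of the probability mass lies near the training instances. For a neural network, this can be encouraged by regularizing the internal representations. Topological regularization does so by asking that small batches from one class be connected at a scale $\beta$.

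The justification for this approach is Theorem 1 of Hofer et al. (2020). Suppose that $b$ i.i.d. points from a measure $Q$ are $\beta$-connected with probability at least $c$. If a set $M$ has mass $p$ and its $l\beta$-extension has mass $q$, their theorem states that

$$
1-c\ \ge\ \Psi(p,q;b,l)=\sum_{\substack{u+v+w=b\\ u,v\ge1,\ 0\le w\le l-1}}\frac{b!}{u!\,v!\,w!}\,p^u(1-q)^v(q-p)^w. \tag{1}
$$

This inequality counts the points available to bridge the extension, but ignores where they lie. It is also vacuous unless $p$ is known to be large enough, a limitation its authors point out.

Our **contributions** address both issues. First, we replace $\Psi$ by the optimal function $\Psi^*$, which characterizes the triples $(c,p,q)$ that can occur (Theorem 1). Second, we enclose $\Psi^*$ between explicit coupon collector expressions (Theorem 2) and obtain the sharp growth of mass in $l$. Third, we prove concentration around single points and random samples, with optimal exponents and no assumption on their mass (Theorems 3 and 4).

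### 1.1 Related work

The closest work is Hofer et al. (2020). We take from it the setting, the critical mass, and the idea of ruling out connectivity through the way a sample is distributed over a partition. Earlier, Hofer et al. (2019) proved deterministic densification results for finite sets all of whose $b$-subsets are connected. Carrière et al. (2026) survey topological regularization. We know of no previous improvement of (1).

Our analysis leads to gap-free discrete samples, which Grübel & Hitczenko (2009) study for a fixed distribution and growing sample size. We use the extremality of equal probabilities in coupon collecting (Anceaume et al., 2016). The $\log l$ in our asymptotics comes from the coupon collector limit law of Erdős & Rényi (1961).

Counting small components by moment methods is standard for random geometric graphs (Penrose, 2003) and inhomogeneous random graphs (Devroye & Fraiman, 2014). For the link between connectivity and low degrees in graphons, see Gacitúa Fuentes et al. (2026) and the references there. The mass far from a sample is known as the metric missing mass. Berend & Kontorovich (2012) bound its expectation by covering numbers. Maurer (2022) studies its estimation and variance, and shows that a light atom at the center of a high-dimensional sphere makes it unstable. Our lower bound in Theorem 4 adapts that example. *Our upper bounds assume only a connectivity probability at one sample size.*

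### 1.2 Notation & Learning setup

Let $Q$ be a Borel probability measure on a separable metric space $(\mathcal Z,d)$. Fix $\beta>0$ and integers $b\ge2$, $l\ge1$. We write $B(z,r)$ for the closed ball and $M_r=\bigcup_{z\in M}B(z,r)$. A *reference set* is a Borel set $M$ for which $M_{l\beta}$ is measurable. Logarithms are natural.

**Definition 1** (Hofer et al., 2020). Points $z_1,\dots,z_b$ are *$\beta$-connected* if the graph on $\{1,\dots,b\}$ that joins $i,j$ whenever $d(z_i,z_j)<\beta$ is connected. The measure $Q$ is *$(b,c)$-connected* if $b$ i.i.d. points from $Q$ are $\beta$-connected with probability at least $c$.

In topological terms, $\beta$-connectedness says that all finite death-times in $0$-dimensional Vietoris–Rips persistent homology are below $\beta$.

In a learning problem, $Q$ is the law of the internal representation of one class. If $D\subseteq\mathcal Z$ is the decision region of that class, its error rate is $1-Q(D)$. Under the margin condition $M_{l\beta}\subseteq D$, this is at most $1-Q(M_{l\beta})$.

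All proofs are in the supplementary material that follows the references.

## 2. Optimally densified distributions

Two questions guide this section: *(I) Given the mass of $M$, exactly how much mass must $M_{l\beta}$ carry? (II) What remains true if $M$ has no mass?*

### 2.1 Optimal densification

Cut $M_{l\beta}\setminus M$ into $l$ shells of width $\beta$. Together with $M$ and the complement of $M_{l\beta}$, these form cells numbered $0,\dots,l+1$.

*Observation 1.* An edge cannot skip a cell, so a $\beta$-connected sample occupies consecutive cells.

*Observation 2.* If the cells are points on a line, spaced slightly less than $\beta$ apart, then occupying consecutive cells is also sufficient for $\beta$-connectedness.

**Definition 2.** For a probability vector $a=(a_0,\dots,a_{l+1})$, throw $b$ balls independently, each landing in cell $j$ with probability $a_j$. The outcome is *gap-free* if the occupied cells are consecutive. This has probability

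$$
F(a)=\sum_{0\le i\le j\le l+1}\ \sum_{\substack{n_i,\dots,n_j\ge1\\ n_i+\dots+n_j=b}}\frac{b!}{n_i!\cdots n_j!}\,a_i^{n_i}\cdots a_j^{n_j}.
$$

For $0\le p\le q\le1$, define

$$
\Psi^*(p,q;b,l)=1-\max\{F(a):a_0=p,\ a_{l+1}=1-q\}.
$$

**Theorem 1.** *Let $c\in[0,1]$.*

*(a) If $Q$ is $(b,c)$-connected, then every reference set $M$, with $p=Q(M)$ and $q=Q(M_{l\beta})$, satisfies*

$$
1-c\ \ge\ \Psi^*(p,q;b,l). \tag{2}
$$

*(b) Conversely, if $0\le p\le q\le1$ satisfy (2), then there are a $(b,c)$-connected measure $Q$ on $\mathbb R$ and a reference set $M$ with $Q(M)=p$ and $Q(M_{l\beta})=q$.*

*(c) We have $\Psi^*\ge\Psi$, with equality if $l=1$ and strict inequality if $l\ge2$ and $0<p<q<1$.*

To use (2), we have to evaluate the maximum. Spreading the mass evenly over the shells is not optimal in general, since a sample may avoid the outer cells. The next theorem shows that three simple allocations are nevertheless nearly optimal. Put

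$$
\psi(x)=1-x^b-(1-x)^b,\qquad
\Gamma_k(s)=\sum_{j=1}^k(-1)^{j-1}\binom kj\Big(1-\frac{js}{k}\Big)^b,\qquad \Gamma_0=0 .
$$

For $s\in[0,1]$, $\Gamma_k(s)$ is the probability that $b$ balls miss at least one of $k$ cells of probability $s/k$ each. In particular, it is nonincreasing in $s$.

**Theorem 2.** *For all $b,l\ge2$ and $0\le p\le q\le1$,*

$$
\min\{\psi(p),\psi(q),\Gamma_{l-2}(q-p)\}\ \le\ \Psi^*(p,q;b,l)\ \le\ \min\{\psi(p),\psi(q),\Gamma_{l}(q-p)\}. \tag{3}
$$

*For every $l\ge3$, the lower bound fails for some $b,p,q$ if $l-2$ is replaced by $l-1$. Moreover,*

$$
0\ \le\ \Gamma_l(q-p)-\Psi^*(p,q;b,l)\ \le\ (1-p)^b+q^b. \tag{4}
$$

### 2.2 Ramifications of Theorems 1 and 2

Let $\mathcal R(p,l)$ and $\mathcal R^*(p,l)$ be the smallest $q\in[p,1]$ allowed by (1) and (2), respectively. By Theorem 1, $\mathcal R^*(p,l)$ is the true minimum of $Q(M_{l\beta})$ over all $(b,c)$-connected measures and reference sets of mass $p$.

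If $c\le2^{1-b}$, then $\psi\le1-c$ everywhere, and (3) gives $\mathcal R^*(p,l)=p$. In this subsection we therefore take $2^{1-b}<c<1$. Define the *critical mass* $\tau\in(0,1/2)$ by $\psi(\tau)=1-c$. For fixed $c$, we have $\tau\sim\log(1/c)/b$ as $b\to\infty$. Let $\sigma_k$ be the smallest $s\in[0,1]$ with $\Gamma_k(s)\le1-c$, and set $\sigma_k=1$ if there is none.

**Corollary 1.** *Let $l\ge2$. If $p\notin(\tau,1-\tau)$, then $\mathcal R^*(p,l)=p$. If $p\in(\tau,1-\tau)$, then*

$$
\min\{p+\sigma_{l-2},\,1-\tau\}\ \le\ \mathcal R^*(p,l)\ \le\ \min\{p+\sigma_l,\,1-\tau\}.
$$

**Onset of mass concentration.** The numbers $\sigma_k$ do not depend on $p$, and they are positive for $k\ge1$. Hence, for $l\ge3$, the guaranteed gain is discontinuous. As $p$ passes $\tau$, it jumps from zero to at least $\min\{\sigma_{l-2},1-2\tau\}$.

**Rate of mass concentration.** The next corollary shows that (1) underestimates the gain by an unbounded factor.

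**Corollary 2.** *Fix $c\in(0,1)$.*

*(a) As $l\to\infty$, uniformly over $b$ with $2^{1-b}<c$ and over $p\in(\tau,1-\tau)$,*

$$
\mathcal R^*(p,l)=\min\Big\{1-\tau,\ p+\frac lb\Big(\log l-\log\log\frac1c+o(1)\Big)\Big\},
\qquad
\mathcal R(p,l)\le p+\frac lb\,(1+o(1)).
$$

*(b) Fix $p\in(0,1)$ and let $b\to\infty$. The smallest $l$ with $\mathcal R^*(p,l)=1-\tau$ is $(1-p+o(1))\,b/\log b$. At this $l$, we have $\mathcal R(p,l)=p+o(1)$.*

The improvement is already large at the batch size $b=16$ used by Hofer et al. (2020). Take $c=0.9$, $p=0.1$ and $l=7$. Since $\Gamma_5(1)\ge5(0.8)^{16}-10(0.6)^{16}>0.13$, Corollary 1 gives exactly $\mathcal R^*=1-\tau\approx0.9934$. On the other hand, $\Psi(0.1,0.7;16,7)\le\mathbb P(\mathrm{Bin}(16,0.6)\le6)<0.06$, so $\mathcal R\le0.7$. Under the same margin condition, the error bound drops from at least $30\%$ to below $0.7\%$.

### 2.3 Densification without reference mass

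By Corollary 1, nothing can be guaranteed for an arbitrary reference set of mass at most $\tau$. Question (II) has a positive answer, however, for a typical single point.

**Theorem 3.** *Let $Q$ be $(b,c)$-connected with $c>0$. For all $l\ge2$ and $0\le t<1/2$,*

$$
Q\big(\{z:Q(B(z,l\beta))\le t\}\big)\ \le\ \frac{12(1-c)}{c\,b}\,(1+bt)^3\,(1-t)^{-b/(l-1)}. \tag{5}
$$

In particular, fix $c\in(0,1)$, $l\ge2$ and $\varepsilon\in(0,1)$, and let $b\to\infty$. Outside a set of mass $b^{-\varepsilon/(l-1)+o(1)}$ or less, every point satisfies

$$
Q(B(z,l\beta))>(l-1-\varepsilon)\frac{\log b}{b}.
$$

The example in §S6 shows that the constant $l-1$ cannot be increased.

Now let the reference set be an i.i.d. sample $S$ of size $m$ from $Q$, and consider the expected uncovered mass

$$
U(Q)=\mathbb E\,[\,1-Q(S_{l\beta})\,].
$$

If $Q$ has no atoms, then $Q(S)=0$ and (1) with $M=S$ says nothing. Since a connected sample has no isolated point, one does have $U(Q)\le1-c$ for $m\ge b-1$. The next theorem gains a factor of order $b$ when $m$ is a large enough multiple of $b$, and identifies that multiple.

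**Theorem 4.** *(a) Let $Q$ be $(b,c)$-connected with $c>0$, let $l\ge2$, and suppose $n=m-b/(l-1)>0$. Then*

$$
U(Q)\ \le\ \frac{12(1-c)}{c\,b}\cdot\frac mn\Big(1+\frac{2b}{n}\Big)^3+2^{-m}.
$$

*(b) Fix $c\in(0,1)$ and $l\ge1$, and let $b\to\infty$ with $m/b\to\mu\in(0,\infty)$. Taking the supremum over all separable metric spaces and all $(b,c)$-connected $Q$,*

$$
\sup_Q U(Q)=b^{-\min\{1,\,(l-1)\mu\}+o(1)}.
$$

*If $(l-1)\mu>1$, the supremum is $\Theta(1/b)$. The lower bounds are attained in Euclidean spaces.*

Consequently, any rule that classifies all of $S_{l\beta}$ correctly has expected error $O(1/b)$ on this class as soon as $(l-1)\mu>1$.

### 2.4 Limitations

*First*, $\Psi^*$ is given as a finite-dimensional maximum. Theorem 2 gives a closed form when the two sides of (3) agree, which includes the case $\Gamma_{l-2}(q-p)\ge\min\{\psi(p),\psi(q)\}$. Elsewhere it gives only the enclosures (3) and (4).

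*Second*, Theorem 4 needs $S$ to be i.i.d. from $Q$. This holds when the feature extractor is chosen independently of $S$; the classifier on top of it may depend on $S$. Theorems 1–3 have no such restriction. The constant in (5) is not optimized, so Theorems 3 and 4 are mainly informative for large $b$.

## 3. Discussion

Theorem 1 settles what $(b,c)$-connectivity implies about the masses of a set and its $l\beta$-extension. A bridge across $l$ shells needs a point in every shell, which requires about $l\log l$ points instead of $l$. Theorems 3 and 4 show that the same hypothesis also gives absolute guarantees from radius $2\beta$ on, while no polynomial decay holds at radius $\beta$. All of these results take connectivity of the population measure as given. They do not address how connectivity on training batches transfers to that measure.

---

# Supplementary Material

## S1. Tools

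We use three published results.

**(T1)** Multinomial counts are negatively associated (Joag-Dev & Proschan, 1983). That is, if $f$ and $g$ are nondecreasing functions of the counts in two disjoint sets of cells, then $\mathbb E[fg]\le\mathbb Ef\,\mathbb Eg$.

**(T2)** If $k$ given cells have total probability $s$, then $b$ balls occupy all of them with probability at most $1-\Gamma_k(s)$ (Anceaume et al., 2016, Theorems 2 and 3 of the arXiv version).

**(T3)** Let $N$ be a bounded function of independent variables $Z_1,\dots,Z_b$, and let $N^{(i)}$ be its value when $Z_i$ is replaced by an independent copy. The Efron–Stein inequality states that $\operatorname{Var}N\le\sum_i\mathbb E\,(N-N^{(i)})_+^2$ (Boucheron et al., 2013, Theorem 3.1).

## S2. Reduction to a path – Proof of Theorem 1

*Ad (a).* We may assume $M\ne\emptyset$, since $\Psi^*(0,0;b,l)=0$. Let $f(z)=\inf_{y\in M}d(z,y)$, and define the nested measurable sets

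$$
H_0=M,\qquad H_j=\{f<j\beta\}\ \ (1\le j<l),\qquad H_l=M_{l\beta},\qquad H_{l+1}=\mathcal Z .
$$

Assign $z$ to the cell $\min\{j:z\in H_j\}$. The cell masses form a vector $a$ with $a_0=p$ and $a_{l+1}=1-q$.

Suppose $d(z,z')<\beta$ and $z\in H_j$ with $j\le l$. Then $z'\in H_{j+1}$. For $j=l$ this is trivial. For $j<l$ it follows from $f(z')<f(z)+\beta\le(j+1)\beta$ and $\{f<l\beta\}\subseteq M_{l\beta}$. So the cells of adjacent points differ by at most one, and a $\beta$-connected sample is gap-free. Hence $c\le F(a)\le1-\Psi^*$.

*Ad (b).* Let $a$ attain the maximum in Definition 2, and choose $\rho$ with $l\beta/(l+1)<\rho<\beta$. Put $Q=\sum_ja_j\delta_{j\rho}$ and $M=\{0\}$. Since $l\rho<l\beta<(l+1)\rho$, we have $Q(M)=p$ and $Q(M_{l\beta})=q$. Since $\rho<\beta<2\rho$, a sample is $\beta$-connected exactly when it is gap-free. This has probability $1-\Psi^*\ge c$.

*Ad (c).* Again let $a$ be a maximizer. Let $E$ be the event that cells $0$ and $l+1$ are occupied and at most $l-1$ balls lie in the other cells. Then $\mathbb P(E)=\Psi$, and $E$ forces a gap. For $l=1$, it is the only way to have a gap.

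If $l\ge2$ and $0<p<q<1$, pick $1\le j\le l$ with $a_j>0$. Consider the event that the set of occupied cells is $\{0,j\}$ if $j\ge2$, or $\{1,l+1\}$ if $j=1$. It has positive probability, forces a gap, and is disjoint from $E$. Thus $\Psi^*>\Psi$. ∎

## S3. Evaluating $\Psi^*$ – Proof of Theorem 2

Let $G$ be the event that the outcome is gap-free, and $E_j$ the event that cell $j$ is empty. The main step is to control the first and last shell together.

**Lemma S1.** *Let $l\ge2$ and $a_0=a_{l+1}=t\in(0,1/2]$, and put $\kappa=1-\psi(t)$. Then*

$$
\mathbb P\big(G\cap(E_1\cup E_l)\big)\le\kappa\,\mathbb P(E_1\cup E_l).
$$

*Proof.* Put $u=1-a_1$, $v=1-a_l$ and $w=1-a_1-a_l$. Then $w\ge2t$, both $u$ and $v$ lie in $[w,1]$, and

$$
\mathbb P(E_1\cup E_l)=u^b+v^b-w^b .
$$

On $G\cap E_1$, either all balls lie in cell $0$ or all lie in cells $2,\dots,l+1$. On $G\cap E_1^{\complement}\cap E_l$, all balls lie in cells $0,\dots,l-1$, and cell $1$ is occupied. Therefore

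$$
\mathbb P\big(G\cap(E_1\cup E_l)\big)\le t^b+(u-t)^b+(v-t)^b-(w-t)^b .
$$

With $h(x)=\kappa x^b-(x-t)^b-t^b$, it thus suffices to show

$$
h(u)+h(v)\ge h(w). \tag{S1}
$$

As $h(1)=0$, this is trivial for $w=1$. So let $w<1$.

We claim that $h(x)/(1-x)$ is nondecreasing on $[2t,1)$. For $x\in[2t,1]$ we have $t\le t/x\le1/2$, and so

$$
h(x)=x^b\big(\psi(t/x)-\psi(t)\big)\ge0 .
$$

Next,

$$
h'(x)=bx^{b-1}\big[\kappa-(1-t/x)^{b-1}\big],\qquad
h''(x)=b(b-1)x^{b-2}\big[\kappa-(1-t/x)^{b-2}\big].
$$

The first bracket is decreasing in $x$, and the second is at most the first. Hence there is $x_0\in[2t,1]$ such that $h$ is nondecreasing on $[2t,x_0]$ and concave on $[x_0,1]$. On the first interval, the claim holds because $h\ge0$. On the second, it holds because $-h(x)/(1-x)$ is the slope of the chord of $h$ from $x$ to $1$, which is nonincreasing by concavity.

The claim gives $h(u)\ge\frac{1-u}{1-w}h(w)$ and $h(v)\ge\frac{1-v}{1-w}h(w)$, also when $u$ or $v$ equals $1$. Since $(1-u)+(1-v)=1-w$, adding these proves (S1). ∎

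*Proof of Theorem 2.* **Part I (lower bound in (3)).** Let $t=\min\{p,1-q\}\le1/2$. Both $p$ and $q$ lie in $[t,1-t]$, and one of them is an endpoint. As $\psi$ is concave and symmetric, $\psi(t)=\min\{\psi(p),\psi(q)\}$. If $t=0$, there is nothing to prove, so let $t>0$.

Take any $a$ with $a_0=p$ and $a_{l+1}=1-q$. Moving balls from cell $0$ to cell $1$, or from cell $l+1$ to cell $l$, keeps a gap-free outcome gap-free. We may therefore move mass in these two ways until $a_0=a_{l+1}=t$, without decreasing $F$. The cells $2,\dots,l-1$ are unchanged, so their total probability is still at most $q-p$.

Let $O=E_1^{\complement}\cap E_l^{\complement}$. On $G\cap O$, all of the cells $2,\dots,l-1$ are occupied. By (T1), (T2) and the monotonicity of $\Gamma_{l-2}$,

$$
\mathbb P(G\cap O)\le\big(1-\Gamma_{l-2}(q-p)\big)\,\mathbb P(O).
$$

Adding the bound of Lemma S1 gives

$$
1-F(a)\ \ge\ \psi(t)\,\mathbb P(O^{\complement})+\Gamma_{l-2}(q-p)\,\mathbb P(O)\ \ge\ \min\{\psi(t),\Gamma_{l-2}(q-p)\}.
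$$

**Part II (upper bound in (3)).** If all of the mass $q-p$ is put in cell $l$, then $F\ge p^b+(1-p)^b$. If it is put in cell $1$, then $F\ge q^b+(1-q)^b$. If it is spread evenly, then $F\ge1-\Gamma_l(q-p)$, because an outcome that occupies all of the cells $1,\dots,l$ is gap-free.

**Part III (Eq. (4)).** The left inequality follows from Part II. In a gap-free outcome, cell $0$ is empty, or cell $l+1$ is empty, or all of the cells $1,\dots,l$ are occupied. By (T2), $F(a)\le(1-p)^b+q^b+1-\Gamma_l(q-p)$, which gives the right inequality.

**Part IV (the shift by two).** Fix $l\ge3$ and $y$ with $\frac1{l-1}<y<\frac1{l-2}$. Put $x=(1-(l-2)y)/2>0$ and $t=(1-\frac1{l-1})^b$. For large $b$ we have $t\le x/2$. Take $p=t$, $q=1-t$ and

$$
a=(t,\ x-t,\ y,\dots,y,\ x-t,\ t).
$$

A gap requires an empty cell among $2,\dots,l-1$, or an occupied outer cell whose neighbor is empty. Hence, as $b\to\infty$,

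$$
\Psi^*\le(l-2)(1-y)^b+2bt(1-x/2)^{b-1}=o(t).
$$

However, $\psi(p)=\psi(q)\ge2t(1-t)\ge t$ and $\Gamma_{l-1}(q-p)\ge(1-\frac{q-p}{l-1})^b\ge t$. ∎

## S4. Properties of $\mathcal R^*$ – Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* We have $\psi(x)\le1-c$ exactly when $x\notin(\tau,1-\tau)$. If $p\notin(\tau,1-\tau)$, the upper bound in (3) therefore shows that $q=p$ satisfies (2).

Let $p\in(\tau,1-\tau)$. By the same upper bound, (2) holds for $q=1-\tau$, and for $q=p+\sigma_l$ if this is at most $1$. Conversely, if (2) holds, the lower bound in (3) gives $\psi(q)\le1-c$ or $\Gamma_{l-2}(q-p)\le1-c$. Thus $q\ge1-\tau$ or $q\ge p+\sigma_{l-2}$. ∎

The next lemma is a form of the Erdős–Rényi limit law. We include its proof because we need uniformity in $b$.

**Lemma S2.** *Fix $c\in(0,1)$ and $\varepsilon>0$. Put $\theta=-\log\log(1/c)$ and $s_\pm=\frac kb(\log k+\theta\pm\varepsilon)$. For all $k\ge k_0(c,\varepsilon)$ and all $b$,*

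$$
\min\{1,s_-\}\le\sigma_k\le s_+ .
$$

*Proof.* For the upper bound, assume $s_+<1$. In the sum

$$
1-\Gamma_k(s_+)=\sum_{j=0}^k(-1)^j\binom kj(1-js_+/k)^b,
$$

the $j$-th term has absolute value at most $e^{-j(\theta+\varepsilon)}/j!$. For fixed $j$, its absolute value tends to this bound as $k\to\infty$, uniformly in $b$, because $b(s_+/k)^2=O(\log k/k)$. By dominated convergence, the sum tends uniformly to $\exp(-e^{-\theta-\varepsilon})>c$.

For the lower bound, let $0\le s\le\min\{1,s_-\}$. Then $\log(1-s/k)\ge-s/(k-1)$. Repeated use of (T1) gives, for large $k$,

$$
1-\Gamma_k(s)\le\big(1-(1-s/k)^b\big)^k\le\exp\big(-ke^{-bs/(k-1)}\big)\le\exp\big(-e^{-\theta+\varepsilon+o(1)}\big)<c .\qquad∎
$$

*Proof of Corollary 2.* *Ad (a).* Apply Lemma S2 with $k=l$ and $k=l-2$ in Corollary 1. The formula for $\mathcal R^*$ follows, since

$$
(l-2)\big(\log(l-2)+\theta-\varepsilon\big)=l\big(\log l+\theta-\varepsilon+o(1)\big).
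$$

For $\mathcal R$, let $q=p+(1+\varepsilon)l/b$. If $q>1$, then trivially $\mathcal R\le q$. Otherwise, Chebyshev's inequality gives

$$
\Psi(p,q;b,l)\le\mathbb P\big(\mathrm{Bin}(b,q-p)\le l\big)\le\frac{1+\varepsilon}{\varepsilon^2l}.
$$

This is at most $1-c$ for large $l$, so again $\mathcal R\le q$.

*Ad (b).* The union bound gives $\sigma_l\le\frac lb\log\frac l{1-c}$. The even allocation gives $\mathcal R^*\le p+\sigma_l$ for every $l\ge1$. So $\mathcal R^*\to p$ when $l$ stays bounded. For $l\to\infty$, part (a) and $\tau\to0$ show that $1-\tau$ is first reached when $l\log l\sim(1-p)b$, that is, $l\sim(1-p)b/\log b$. There $l/b\to0$, so $\mathcal R=p+o(1)$. ∎

## S5. Light components – Proof of Theorem 3

Let $Z_1,\dots,Z_b$ be i.i.d. from $Q$, with the graph of Definition 1. For nonempty $K\subseteq\{1,\dots,b\}$, put

$$
V_K=\bigcup_{i\in K}\{z:d(z,Z_i)<\beta\},\qquad W_K=\bigcup_{i\in K}B(Z_i,2\beta).
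$$

Let $s=1+2(b-1)t$, so that $s<b$. Call $K$ *light* if it is a connected component of the graph, $|K|\le s$, and $Q(W_K)\le t$. Let $N$ be the number of light sets, and let $\xi_i$ be the indicator that $i$ belongs to one. Then $\sum_i\xi_i\le sN$, and $N=0$ whenever the sample is $\beta$-connected.

We bound $\mathbb EN$ from above by connectivity, and from below by the left side of (5).

**Part I (variance of $N$).** Let $Y\sim Q$ be independent of the sample, and let $J$ be the number of light sets $K$ with $Y\in V_K$. When $Z_i$ is replaced by $Y$, every light set $K$ with $i\notin K$ and $Y\notin V_K$ remains light. Hence $(N-N^{(i)})_+\le\xi_i+J$, and (T3) gives

$$
\operatorname{Var}N\le2s\,\mathbb EN+2b\,\mathbb EJ^2. \tag{S2}
$$

Let $X_K$ be the number of $j\notin K$ with $Z_j\in W_K$. Suppose $K$ is counted by $J$. By the triangle inequality through $Y$, every other set counted by $J$ contains such an index $j$. These sets are disjoint, so $J\le1+X_K$. Summing over the sets $K$ counted by $J$, integrating over $Y$, and using $Q(V_K)\le t$ for light $K$, we get

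$$
\mathbb EJ^2\le t\sum_K\mathbb E\big[\mathbf 1\{K\text{ light}\}\,(1+X_K)\big].
$$

Fix $K$. The event that $K$ is light consists of conditions on $(Z_i)_{i\in K}$, together with $Z_j\notin V_K$ for all $j\notin K$. Given $(Z_i)_{i\in K}$ and this event, the other points are i.i.d. with law $Q(\,\cdot\mid V_K^{\complement})$. Each lies in $W_K$ with probability at most

$$
\frac{t-Q(V_K)}{1-Q(V_K)}\le t .
$$

Therefore $\mathbb EJ^2\le t(1+bt)\,\mathbb EN$. Inserting this in (S2),

$$
\operatorname{Var}N\le L\,\mathbb EN,\qquad L=2\big(s+bt(1+bt)\big).
$$

**Part II (upper bound on $\mathbb EN$).** Since $\mathbb P(N>0)\le1-c$, the Cauchy–Schwarz inequality gives

$$
(\mathbb EN)^2\le(1-c)\,\mathbb EN^2\le(1-c)\big(L\,\mathbb EN+(\mathbb EN)^2\big).
$$

Thus

$$
\mathbb EN\le\frac{1-c}{c}\,L. \tag{S3}
$$

**Part III (lower bound on $\mathbb EN$).** Let $T_t=\{z:Q(B(z,l\beta))\le t\}$, and condition on $Z_1=z\in T_t$. The shells

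$$
B(z,j\beta)\setminus B(z,(j-1)\beta),\qquad1\le j\le l-1,
$$

are disjoint, where $B(z,0)=\{z\}$. One of them, say the $j$-th, has mass $a\le t/(l-1)$. It contains none of $Z_2,\dots,Z_b$ with probability

$$
(1-a)^{b-1}\ge\Big(1-\frac t{l-1}\Big)^b\ge(1-t)^{b/(l-1)},
$$

where the last step is Bernoulli's inequality.

Condition also on this shell being empty. No edge leaves $B(z,(j-1)\beta)$, so the points of the component $K$ of vertex $1$ lie in this ball. Hence $W_K\subseteq B(z,(j+1)\beta)\subseteq B(z,l\beta)$, and $Q(W_K)\le t$. Each of $Z_2,\dots,Z_b$ lies in $B(z,(j-1)\beta)$ with conditional probability at most $(t-a)/(1-a)\le t$. By Markov's inequality, $|K|\le s$ with conditional probability at least $1/2$, and in that case $K$ is light. By symmetry,

$$
s\,\mathbb EN\ \ge\ b\,\mathbb E\xi_1\ \ge\ \frac b2\,Q(T_t)\,(1-t)^{b/(l-1)}. \tag{S4}
$$

Finally, with $x=bt$,

$$
2sL\le4(1+2x)(1+3x+x^2)=4(1+5x+7x^2+2x^3)\le12(1+x)^3 .
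$$

Together with (S3) and (S4), this proves (5). ∎

## S6. Uncovered mass – Proof of Theorem 4

With $T_t$ as above, Fubini's theorem gives

$$
U(Q)=\int\big(1-Q(B(z,l\beta))\big)^m\,dQ(z)=\int_0^1m(1-t)^{m-1}Q(T_t)\,dt. \tag{S5}
$$

*Ad (a).* The range $t\ge1/2$ contributes at most $2^{-m}$. By (5), the rest contributes at most

$$
\frac{12(1-c)}{c\,b}\cdot\frac mn\,\mathbb E(1+b\eta)^3,
$$

where $\eta$ has density $n(1-t)^{n-1}$ on $(0,1)$. We have $\mathbb E\eta^3=\frac{6}{(n+1)(n+2)(n+3)}\le(2/n)^3$. Minkowski's inequality then gives $\mathbb E(1+b\eta)^3\le(1+2b/n)^3$.

*Ad (b).* Put $\alpha=(l-1)\mu$.

**Part I (upper bounds).** For $\alpha=0$, use $U\le1$. For $\alpha>1$, the ratio $n/b$ has a positive limit, so (a) gives $U=O(1/b)$.

For $0<\alpha\le1$, split (S5) at $t_0=\alpha\log b/m$. The range $t\ge t_0$ contributes at most $(1-t_0)^m\le b^{-\alpha}$. Keep the notation $n=m-b/(l-1)$, so that now $n=m(1-1/\alpha+o(1))$. For $t\le t_0$, we have $(1+bt)^3=O(\log^3b)$ and

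$$
(1-t)^{n-1}\le\max\{1,(1-t_0)^{n-1}\}=b^{1-\alpha+o(1)}.
$$

By (5), this range contributes at most $mt_0\cdot b^{-1+o(1)}\cdot b^{1-\alpha+o(1)}=b^{-\alpha+o(1)}$. All of these estimates are uniform in $Q$.

**Part II (the lower bound $1/b$).** Take two atoms at distance greater than $l\beta$, with masses $x=(1-c)/b$ and $1-x$. This measure is $(b,c)$-connected because $(1-x)^b\ge c$. It has $U\ge x(1-x)^m=\Omega(1/b)$.

**Part III (the lower bound $b^{-\alpha}$).** Fix $\varepsilon\in(0,1)$. Let $k=\lfloor b/((l+1)\log b)\rfloor$ and $A=\log\frac2{1-c}$, and choose $\rho$ with $l\beta/\sqrt{l^2+1}<\rho<\beta$. In $\mathbb R^{k+1}$, with orthonormal basis $e_0,\dots,e_k$, place

- mass $A/b$ at the origin;
- mass $(\log b)/b$ at each *inner point* $j\rho e_i$, for $1\le i\le k$ and $1\le j\le l-1$;
- mass $\varepsilon(\log b)/b$ at each *tip* $l\rho e_i$, for $1\le i\le k$;
- the remaining mass, which is positive for large $b$, at $\rho e_0$.

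A sample that contains the origin and all inner points is $\beta$-connected. A $b$-sample misses one of these points with probability at most $e^{-A}+k(l-1)/b$, which is at most $1-c$ for large $b$. So the measure is $(b,c)$-connected.

The ball of radius $l\beta$ around a tip contains only the origin and the atoms on the tip's own axis, since every other atom is at distance at least $\rho\sqrt{l^2+1}>l\beta$. Its mass is therefore

$$
\frac{(l-1+\varepsilon)\log b+A}{b}.
$$

The total mass of the tips tends to $\varepsilon/(l+1)>0$. This proves that the constant $l-1$ following Theorem 3 cannot be increased. By (S5), it also gives $U\ge b^{-(l-1+\varepsilon)\mu+o(1)}$. As $\varepsilon$ is arbitrary, $\sup_QU(Q)\ge b^{-\alpha+o(1)}$, which together with Parts I and II proves (b). ∎
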